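# Free Energy and Generalization Error of Mean Field Variational Bayes in Analytic and Multilinear Singular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes estimation in singular models has a general asymptotic theory, whereas exact results on the variational Bayes (VB) approach have mostly been obtained one model at a time. In this paper, we give a general theory for Gaussian regression with finitely many outputs and a realizable true distribution. It covers two classes: real analytic models on a compact box, with a positive continuous prior and a fully factorized posterior, and multilinear models, with a normal prior and a blockwise factorized posterior. We prove that the normalized free energy minus $\bar\lambda\log n$ converges in law, where $\bar\lambda$ is determined by Newton polyhedra. We also prove that $n$ times the generalization error converges in law and satisfies an equation of state. In the multilinear class, the VB estimator obeys a James-Stein type shrinkage law, and at each fixed true parameter its asymptotic generalization error never exceeds that of maximum likelihood. For automatic relevance determination in a linear inverse problem, the improvement is strict whenever the true field can be produced by fewer sites than the rank of the lead field matrix.

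## 1 Introduction

The asymptotic behavior of Bayes estimation in a singular model is governed by a rational number $\lambda$, the real log canonical threshold. It gives the leading terms of both the free energy and the generalization error [1]. For the variational Bayes (VB) approach [2], much less is known. The VB estimator has been found in linear neural networks and in fully observed matrix factorization [3, 4], and the free energy has been evaluated in several latent variable models [5, 6]. Bhattacharya, Pati and Plummer [7] showed that the mean field approximation recovers $\lambda$ if the model is already in normal crossing form. General limit theorems assume regularity [8], while general risk bounds based on the free energy [9] typically give the order $n^{-1}\log n$ in parametric models.

Nakajima and Watanabe [10] studied the automatic relevance determination model (ARD) in a linear inverse problem, taking all parameters to be independent in the posterior. They found that an orthogonal lead field gives a positive-part James-Stein (JS) type estimator [11]. They also observed that the answer depends on the coordinates. They expected better generalization than from estimators that behave like maximum likelihood (ML), and left nonorthogonal lead fields open.

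In this paper, starting from this dependence on the coordinates, we develop a theory that does not require solving the variational condition. We show that a factorized distribution is essentially confined to axis-parallel boxes on which the Kullback information is small. The size of such boxes is governed by Newton polyhedra. In Bayes estimation, these polyhedra give an upper bound on $\lambda$, which is exact under nondegeneracy conditions [12, 13]. In the VB approach, we find that they give the exact coefficient with no such condition.

Section 2 recalls the VB approach, Section 3 describes the models, and Section 4 states the assumptions. In Section 5, we derive the free energy and the generalization error, prove the shrinkage law for multilinear models, and apply it to the ARD. Section 6 discusses the results and their limits, and Section 7 concludes.

## 2 Variational Bayes Approach

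Let $y_1,\dots,y_n$ be independent samples from $q(y)=p(y|w^*)$, where $w^*\in W\subset\mathbb R^d$. Let $\phi$ be the prior density, and let $\langle\cdot\rangle_r$ denote the expectation over a density $r$. Put

$$K(w)=\int q(y)\log\frac{q(y)}{p(y|w)}dy,\qquad K_n(w)=\frac1n\sum_{i=1}^n\log\frac{q(y_i)}{p(y_i|w)},\qquad D(r)=\Big\langle\log\frac r\phi\Big\rangle_r .$$

We exclude the trivial case $K\equiv0$. The generalized free energy of a trial posterior $r$, normalized by adding $\sum_i\log q(y_i)$, is $n\langle K_n\rangle_r+D(r)$. With $h=\sqrt n(K-K_n)$, it becomes

$$F_n(h;r)=n\langle K\rangle_r-\sqrt n\langle h\rangle_r+D(r).\tag{1}$$

Its minimum over the allowed factorized densities is the *VB free energy*, $F_n(h)$, and a minimizer $\hat r$ is a *VB posterior*. Our results hold for every measurable choice of a global minimizer. We regard $h$ and the real number $n>0$ as independent variables in Eq.(1), and write $\|h\|_*=\sup_{K>0}|h|/\sqrt K$.

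## 3 Model

### 3.1 Regression Model

Let $p(y|w)$ be the normal density on $\mathbb R^Q$ with mean $f(w)$ and identity covariance. This includes any regression on a fixed finite design that is observed $n$ times. By translating $y$, we assume that $f(w^*)=0$. Then

$$K=\tfrac12\|f\|^2,\qquad h=z^tf,\qquad z=n^{-1/2}\textstyle\sum_iy_i .$$

We write $F_n(z)$ for $F_n(z^tf)$. Since $z$ is standard normal for every $n$, convergence at almost every fixed $z$ implies convergence in law.

The VB estimator of the mean is $\langle f\rangle_{\hat r}$. Define

$$s_n=\sqrt n\langle f\rangle_{\hat r},\qquad G_n=\frac{\|s_n\|^2}{2n},\qquad T_n=G_n-\frac{z^ts_n}{n},\qquad \mathcal V_n=n\big\langle\|f-\langle f\rangle_{\hat r}\|^2\big\rangle_{\hat r}.$$

Here $G_n$ and $T_n$ are the generalization and training errors of this estimator, and $\mathcal V_n$ is the scaled posterior variance.

### 3.2 Automatic Relevance Determination

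In the model of [10], $V=(v_1,\dots,v_M)$ is an $N\times M$ lead field matrix. We assume that its columns are nonzero. The current at site $m$ during $U$ points of time is $b_ma_m$, where $b_m\in\mathbb R$ and $a_m\in\mathbb R^U$ have normal priors. Thus

$$f(a,b)=\textstyle\sum_{m=1}^M b_mv_ma_m^t-\Theta^*,\tag{2}$$

where $\Theta^*$ is the true $N\times U$ field. The noise and prior variances are set to one by rescaling. All $d=M(U+1)$ parameters are independent in the trial posterior.

## 4 Setting

### 4.1 Restriction on Model and Posterior Distribution

We consider two classes. Neither assumes identifiability or a nonsingular Fisher information matrix.

**Class A (analytic).** The set $W=\prod_iW_i$ is a compact box, $f$ is real analytic near $W$, and $\phi$ is positive and continuous. The trial posteriors are all products $\prod_{i=1}^dr_i(w_i)$, with no restriction on the shape of the factors.

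**Class B (multilinear).** The coordinates of $W=\mathbb R^d$ are divided into blocks, $f$ is affine in each block when the others are fixed, and $\phi$ is standard normal. The trial posteriors are those under which the blocks are independent.

Class B contains the ARD, matrix and tensor factorizations with any pattern of missing entries, and linear networks of any depth. Blocks may be single coordinates.

### 4.2 Newton Exponent

At a zero $w$ of $K$, define

$$\bar\lambda(w)=\min\Big\{\textstyle\sum_i\omega_i:\ \omega\in[0,\infty)^d,\ \ \omega^t\alpha\ge1\text{ whenever }\partial^\alpha K(w)\ne0\Big\}.\tag{3}$$

Only the coordinatewise minimal multi-indices $\alpha$ matter, and there are finitely many by Dickson's lemma. So Eq.(3) is a finite linear program with a positive rational value. The diagonal meets the boundary of the Newton polyhedron of $K$ at $w$ in the point $\bar\lambda(w)^{-1}(1,\dots,1)$.

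A sum of squares of nonzero real power series is nonzero. Hence the lowest $\omega$-weighted degree of $K$ is twice that of $f$, and

$$2\bar\lambda(w)=\min\Big\{\textstyle\sum_i\omega_i:\ \omega\in[0,\infty)^d,\ \ \omega^t\alpha\ge1\text{ whenever }\partial^\alpha f(w)\ne0\Big\}.\tag{4}$$

In Class A, let $\bar\lambda$ be the minimum of $\bar\lambda(w)$ over the zeros of $K$ in $W$. It is attained, because the finitely many relevant derivatives remain nonzero near $w$, which makes $\bar\lambda(w)$ lower semicontinuous.

In Class B, we also minimize over orthogonal changes of coordinates within each block. Only finitely many programs then occur.

## 5 Theoretical Analysis

Hereafter, $C$ denotes positive constants that depend only on the model and the true distribution. The facts (F1)–(F3) from real analytic geometry are stated in Appendix A.

### 5.1 Entropy and Energy

The first two lemmas concern a compact box $W$. Lemma 1 is a standard type of uniformity statement for analytic families (compare [14]), and is proved in Appendix B.

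**Lemma 1.** *Let $g$ be real analytic near $W$. There are constants $\nu$ and $C_g$ such that every restriction of $g$ to one variable $t=w_i\in W_i$, the others being fixed, has the form $P(t)e(t)$. Here $P$ is a real polynomial of degree at most $\nu$, and $C_g^{-1}\le|e|\le C_g$ and $|e'|\le C_g$ on $W_i$.*

By Markov's inequality for the derivative of a polynomial, it follows that

$$\max_{t\in\Delta}|\partial_tg|\le C'_g|\Delta|^{-1}\max_{t\in\Delta}|g|\tag{5}$$

for every interval $\Delta\subset W_i$, uniformly in the other variables.

The next lemma turns a bound on average into a bound on a product set.

**Lemma 2.** *Let $K\ge0$ be real analytic near $W$. There is an integer $J$ with the following property. For every product density $r$ and every $0<\varepsilon<1$, there are sets $A_i\subset W_i$, each a union of at most $J$ intervals, such that*

$$r_i(A_i)\ge1-\varepsilon,\qquad K\le C\varepsilon^{-d}\langle K\rangle_r\quad\text{on }\textstyle\prod_iA_i .$$

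(Proof) Give the polynomials of degree at most $\nu$ the norm of $L^1(r_i)$, and take an Auerbach basis $P_0,\dots,P_\nu$. This means that $\|P_j\|=1$ and that the coefficients of any $P$ in this basis are at most $\|P\|$ in absolute value. Put

$$A_i=\{t\in W_i:\ \max_j|P_j(t)|\le(\nu+1)/\varepsilon\}.$$

The number of its intervals is bounded in terms of $\nu$. By the union bound, $r_i(A_i)\ge1-\varepsilon$. On $A_i$ we have $|P(t)|\le(\nu+1)^2\varepsilon^{-1}\|P\|$. Lemma 1 therefore gives

$$K(w)\le C\varepsilon^{-1}\int K(w_1,\dots,w_{i-1},t,w_{i+1},\dots,w_d)\,r_i(t)\,dt$$

for $w_i\in A_i$ and for all values of the other variables. Apply this successively for $i=1,\dots,d$. (Q.E.D.)

In Class B, $K$ and $f$ have degree at most two in each block. Replacing a factor of $r$ by the normal density with the same mean and covariance preserves $\langle K\rangle_r$ and $\langle f\rangle_r$. It strictly decreases $D(r)$ unless the factor was already normal. We may therefore consider only normal trial posteriors.

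After a blockwise orthogonal transformation $O$, the coordinates are independent, with means $\mu_i$ and variances $\sigma_i^2$. Write $f^O(x)=f(Ox)$. For $I\subset\{1,\dots,d\}$, write $\sigma_I=\prod_{i\in I}\sigma_i$ and $\partial_I=\prod_{i\in I}\partial_i$. Expansion around $\mu$ gives

$$\langle f\rangle_r=f^O(\mu),\quad 2\langle K\rangle_r=\sum_I\sigma_I^2\|\partial_If^O(\mu)\|^2,\quad 2D(r)=\sum_i(\mu_i^2+\sigma_i^2-1-\log\sigma_i^2).\tag{6}$$

**Lemma 3.** *In both classes, every trial posterior satisfies*

$$D(r)\ge-\bar\lambda\log\langle K\rangle_r-C.\tag{7}$$

*In Class B, the term $\|\mu\|^2/4$ can be added to the right-hand side. Conversely, for every $n\ge1$, some trial posterior satisfies $n\langle K\rangle_r\le C$ and $D(r)\le\bar\lambda\log n+C$.*

(Proof for Class A) We first show that an axis-parallel box in $W$ on which $K\le\tau$ has volume at most $C\tau^{\bar\lambda}$. The use of finite differences here follows the theory of sublevel set estimates [15, 16].

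It suffices to treat small $\tau$. Cover the zero set by finitely many neighborhoods of zeros $w$, chosen so that $|\partial^\alpha K|\ge C^{-1}$ there for the minimal multi-indices at $w$. Cut the box into a fixed, sufficiently large number of congruent pieces. By the Lebesgue number lemma, each piece lies in one neighborhood, and we may assume that its sides satisfy $\ell_i\le1$.

Consider the mixed difference of $K$ of order $\alpha$ in that piece, with steps $\ell_i/\alpha_i$ in the directions where $\alpha_i>0$. Its absolute value is at most $2^{|\alpha|}\tau$. By the mean value theorem, $\prod_i\ell_i^{\alpha_i}\le C\tau$. Hence $\omega_i=\log\ell_i/\log(C\tau)$ is feasible in Eq.(3). This gives $\prod_i\ell_i\le(C\tau)^{\bar\lambda}$, as claimed.

Now put $\kappa=\langle K\rangle_r$, and let $A^{(j)}$ be the product set of Lemma 2 for $\varepsilon=2^{-j}$, $j\ge1$. It consists of at most $J^d$ boxes, so its volume is at most $u_j=C(2^{jd}\kappa)^{\bar\lambda}$. Consequently,

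$$\psi=\textstyle\sum_{j\ge1}2^{-j}u_j^{-1}1_{A^{(j)}}$$

has integral at most one. Let $j(w)$ be the first index with $w\in A^{(j)}$. Since $r(A^{(j)})\ge1-d2^{-j}$, we have $\langle j(w)\rangle_r\le1+d$. Gibbs' inequality yields

$$\langle\log r\rangle_r\ge\langle\log\psi\rangle_r\ge-\bar\lambda\log\kappa-C-C\langle j(w)\rangle_r .$$

This proves Eq.(7), since $\log\phi$ is bounded.

For the converse, take $w$ and $\omega$ attaining $\bar\lambda$ in Eq.(3). Let $r$ be uniform on a box in $W$ with a corner at $w$ and sides $cn^{-\omega_i}$. For small fixed $c$, absolute convergence of the Taylor series gives $K\le C/n$ on this box. Also, $D(r)\le\bar\lambda\log n+C$. (Q.E.D.)

(Proof for Class B) For $R\ge1$, let $B(R)$ be the supremum of $\kappa^{-\bar\lambda}\prod_i\sigma_i$ over all $O$ and all $\|\mu\|,\|\sigma\|\le R$, where again $\kappa=\langle K\rangle_r$.

We claim that $B(R)$ is finite. Otherwise, the ratio diverges along a sequence with $\kappa\to0$ and $(O,\mu)\to(O_0,\mu_0)$, and then $f^{O_0}(\mu_0)=0$. By Eq.(6), there is a constant $c$ such that, eventually,

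$$\textstyle\prod_{i\in I}(\sigma_i/R)\le c\sqrt\kappa\quad\text{whenever }\partial_If^{O_0}(\mu_0)\ne0 .$$

So $\omega_i=\log(\sigma_i/R)/\log(c\sqrt\kappa)$ is feasible in Eq.(4). It follows that $\prod_i(\sigma_i/R)\le(c\sqrt\kappa)^{2\bar\lambda}$, a contradiction.

Since $\bar\lambda$ is rational, $B(R)$ is semialgebraic, and it grows at most polynomially by (F3). Taking $R^2=1+\|\mu\|^2+\|\sigma\|^2$, we obtain

$$D(r)\ge R^2/2-\log B(R)-\bar\lambda\log\kappa-C\ge R^2/4-\bar\lambda\log\kappa-C .$$

For the converse, take $O$, $\mu$ and $\omega$ attaining $2\bar\lambda$ in Eq.(4), and put $\sigma_i^2=n^{-\omega_i}$ in Eq.(6). (Q.E.D.)

Let $n\ge1$ and $E=n\langle K\rangle_r$. Lemma 3 gives

$$F_n(h;r)-\bar\lambda\log n\ge E-\|h\|_*\sqrt E-\bar\lambda\log E-C\ge E/2-C(1+\|h\|_*^2).$$

Its converse part gives $F_n(h)-\bar\lambda\log n\le C(1+\|h\|_*)$. Therefore

$$|F_n(h)-\bar\lambda\log n|+n\langle K\rangle_{\hat r}\le C(1+\|h\|_*^2).\tag{8}$$

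In Class B, the same bound holds for $\|\mu\|^2$ at the VB posterior. Note also that $\|z^tf\|_*\le\sqrt2\|z\|$.

### 5.2 Free Energy

**Theorem 1.** *In Classes A and B, the finite limit*

$$\Psi(z)=\lim_{n\to\infty}\big(F_n(z)-\bar\lambda\log n\big)$$

*exists for every $z$, and*

$$\mathbb E[F_n(z)]=\bar\lambda\log n+\mathbb E[\Psi(z)]+o(1).$$

(Proof) By Eq.(8) and dominated convergence, it suffices to prove that the limit exists. In Class B, Eq.(6) and (F2) show that $F_n(z)-\bar\lambda\log n$ is eventually monotone. Being bounded, it converges.

In Class A, the minimization is infinite dimensional. Fix any $h$ that is analytic near $W$ and has $\|h\|_*<\infty$. We show that step functions with a bounded number of steps approximate the minimum *uniformly in $n\ge1$*.

*Step 1: restriction to a product set.* Write $\delta(r)=F_n(h;r)-F_n(h)$, which is nonnegative on product densities. Apply Lemma 2 to $\hat r$ with $\varepsilon<1/2$.

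Suppose that $r$ is a product density with $\theta=r_i(A_i)\ge1-\varepsilon$. If $\theta<1$, conditioning on $w_i\in A_i$ and on its complement gives two product densities, $r'$ and $r''$. With $H$ the binary entropy function,

$$\delta(r)=\theta\delta(r')+(1-\theta)\delta(r'')-H(\theta).$$

Thus $\delta(r')\le2\delta(r)+2H(\varepsilon)$, which also holds if $\theta=1$. Condition $\hat r$ on $A_1,\dots,A_d$ in turn. The result is a product density supported on $\prod_iA_i$, with $\delta\le2^{d+1}H(\varepsilon)$.

*Step 2: averaging.* By Lemma 2 and Eq.(8), both $nK$ and $\sqrt n|h|$ are bounded on $\prod_iA_i$ by a constant depending on $\varepsilon$ and $h$, but not on $n$. Divide each interval of $A_i$ into $L$ equal parts, and replace the $i$-th factor by its average on each part.

By Jensen's inequality, $\langle\log r\rangle_r$ does not increase. The mass of every small box is preserved. By Eq.(5), the oscillations of $nK$ and $\sqrt nh$ on a small box are $O(1/L)$, uniformly in $n$. The oscillation of $\log\phi$ also tends to zero uniformly as $L\to\infty$.

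Let $F_n^{[l]}$ be the infimum of Eq.(1) over products of step functions with at most $l$ steps each. Choosing first $\varepsilon$ and then $L$, we conclude that

$$\lim_{l\to\infty}\ \sup_{n\ge1}\big|F_n^{[l]}-F_n(h)\big|=0 .$$

*Step 3: monotonicity.* Replace $\log\phi$ by a polynomial that approximates it uniformly. This changes $F_n^{[l]}$ by an arbitrarily small amount, uniformly in $n$.

The integral of an analytic function over a box is an alternating sum of values of its iterated primitive, which is analytic near $W$. So Eq.(1), as a function of $n$, the break points and the masses of the steps, is definable in the sense of (F2). Its infimum minus $\bar\lambda\log n$ is therefore eventually monotone. For large $l$ it is bounded, and so it converges.

Thus $F_n(h)-\bar\lambda\log n$ is a uniform limit of functions that converge as $n\to\infty$, and it converges as well. (Q.E.D.)

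For Class A, Eq.(8) and this proof used only that $K\ge0$ and $h$ are analytic. The result therefore extends to other likelihoods.

**Corollary 1.** *Let $p(y|w)$ be any model that contains the true distribution, with $W$, $\phi$ and the trial posteriors as in Class A. Suppose that $K$ and $K_n$ are real analytic near $W$. Suppose also that $\sqrt n(K-K_n)/\sqrt K$ converges in law to a tight limit, in the space of bounded functions on $\{K>0\}$.*

*Then the VB free energy minus $\bar\lambda\log n$ converges in law. Moreover, the Kullback information from $q$ to the predictive distribution $\langle p(y|w)\rangle_{\hat r}$ is $O_p(n^{-1})$.*

Convergence of this empirical process is also the basis of the Bayes theory, where it is derived from integrability conditions [1, Chapter 6].

(Proof) Evaluating each functional at the minimizer of the other and using Eq.(8), we have

$$|F_n(h)-F_n(h')|\le C(1+\|h\|_*+\|h'\|_*)\|h-h'\|_* .$$

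Hence $F_n(h_n)-\bar\lambda\log n$ converges whenever $h_n\to h$ in the $\|\cdot\|_*$-closure of the analytic functions, and the limit depends only on $h$. The extended continuous mapping theorem gives the first claim. By Jensen's inequality, the Kullback information in the second claim is at most $\langle K\rangle_{\hat r}$, to which Eq.(8) applies. (Q.E.D.)

### 5.3 Generalization Error

We return to the regression model. The function $F_n(z)$ is an infimum of affine functions of $z$. Hence $\Psi$ is concave, and differentiable almost everywhere.

**Theorem 2.** *In Classes A and B, at every $z$ where $\Psi$ is differentiable,*

$$s_n\to s(z):=-\nabla\Psi(z),\qquad n(G_n+T_n)+\mathcal V_n\to2\bar\lambda .\tag{9}$$

*Moreover, $\mathbb E\|\nabla\Psi(z)\|^2$ is finite, and*

$$\mathbb E[G_n]=\frac{\mathbb E\|\nabla\Psi(z)\|^2}{2n}+o(n^{-1}).$$

(Proof) If finite concave functions converge pointwise, their supergradients converge wherever the limit is differentiable. Since $-s_n$ is a supergradient of $F_n$ at $z$, we have $s_n\to s$.

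Next, for $\beta>0$, consider

$$F_{\beta n}(z/\sqrt\beta)=\min_r\big\{\beta n\langle K\rangle_r-\sqrt n\,z^t\langle f\rangle_r+D(r)\big\}.$$

It is concave in $\beta$, and $n\langle K\rangle_{\hat r}$ is a supergradient at $\beta=1$. After subtracting $\bar\lambda\log n$, it converges to $\bar\lambda\log\beta+\Psi(z/\sqrt\beta)$. Differentiation at $\beta=1$ gives

$$n\langle K\rangle_{\hat r}\to\bar\lambda+\tfrac12z^ts .$$

Since $n(G_n+T_n)+\mathcal V_n=2n\langle K\rangle_{\hat r}-z^ts_n$, Eq.(9) follows. Finally, $\|s_n\|^2\le2n\langle K\rangle_{\hat r}\le C(1+\|z\|^2)$, so dominated convergence applies. (Q.E.D.)

The second relation in Eq.(9) is the VB counterpart of Watanabe's identity for Bayes estimation [17], with $\bar\lambda$ in place of $\lambda$.

### 5.4 Comparison with Shrinkage and Maximum Likelihood Estimation

Define the *amount of shrinkage* by

$$\chi(z)=s(z)^t\big(z-s(z)\big).$$

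This quantity vanishes for a projection onto a cone. For the JS type rule $s=\max(0,1-U/\|z\|^2)z$, it equals $U\max(0,1-U/\|z\|^2)$, which increases from zero toward the degree of shrinkage $U$.

By the ML estimator we mean a point of the closure of $f(W)$ nearest to the sample mean $z/\sqrt n$. Its generalization error, $G_n^{\rm ML}$, is half its squared norm.

**Theorem 3.** *In Class B, at every $z$ where $\Psi$ is differentiable,*

$$0\le\chi(z)\le d-2\bar\lambda,\qquad \lim_{n\to\infty}n\big(G_n^{\rm ML}-G_n\big)\ge\chi(z).\tag{10}$$

*In particular, $\lim n\mathbb E[G_n]\le\lim n\mathbb E[G_n^{\rm ML}]$ at every fixed true parameter.*

(Proof) Equation (9) says that

$$\chi(z)=\lim\mathcal V_n-2\bar\lambda .\tag{11}$$

At the VB posterior, put $c_I=n\sigma_I^2\|\partial_If^O(\mu)\|^2$, so that $\mathcal V_n=\sum_{I\ne\emptyset}c_I$. Differentiating the free energy with respect to $\log\sigma_i$ gives the variational condition

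$$\textstyle\sum_{I\ni i}c_I=1-\sigma_i^2 .\tag{12}$$

Summing over $i$ yields $\mathcal V_n\le d$, which is the upper bound on $\chi$.

For the lower bound, fix $z$. Since $\mu$ is bounded, $c_I\le cn\sigma_I^2$ for a constant $c$ independent of $n$. The function $x\log(c/x)$ is bounded above. Hence Eq.(12) gives

$$\sum_i(1-\sigma_i^2)\log\sigma_i^{-2}=\sum_{I\ne\emptyset}c_I\log\sigma_I^{-2}\le\sum_{I\ne\emptyset}c_I\log\frac{cn}{c_I}\le\mathcal V_n\log n+O(1).$$

Since $\sigma_i\le1$, the left-hand side equals $2D(\hat r)+O(1)$ by Eq.(6). By Eqs.(7) and (8), this is at least $2\bar\lambda\log n-O(1)$. Dividing by $\log n$ gives $\lim\mathcal V_n\ge2\bar\lambda$, that is, $\chi\ge0$.

For the ML estimator, we use the usual tangent cone argument [18]. Let $\mathcal T$ be the closed cone of limit points of the sets $\sqrt nf(W)$ as the real number $n$ tends to infinity. For $x\in\mathcal T$, the distance from $x$ to $\sqrt nf(W)$ is eventually monotone by (F2), and so tends to zero.

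The ML estimator multiplied by $\sqrt n$ is bounded, and it follows that each of its limit points $s'$ is a nearest point of $\mathcal T$ to $z$. Since $\mathcal T$ is a cone, $s'$ is orthogonal to $z-s'$. Therefore

$$2nG_n^{\rm ML}\to\|z\|^2-\operatorname{dist}(z,\mathcal T)^2 .$$

Now $s=\lim\sqrt nf^O(\mu)$ belongs to $\mathcal T$. So the right-hand side is at least $\|z\|^2-\|z-s\|^2=\|s\|^2+2\chi$, which proves Eq.(10). Expectations converge because $nG_n^{\rm ML}\le2\|z\|^2$. (Q.E.D.)

### 5.5 Linear Inverse Problem

**Corollary 2.** *Consider the ARD of Section 3.2, with any $U\ge1$ and any lead field matrix with nonzero columns. Let $k$ be the least number of sites whose currents can produce $\Theta^*$. Then*

$$2\bar\lambda=M+Uk,\qquad 0\le\chi(z)\le U(M-k)\quad\text{for almost every }z.$$

*If $k<\operatorname{rank}V$, then $\lim nG_n<\lim nG_n^{\rm ML}$ for almost every $z$, and*

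$$\lim_{n\to\infty}2n\mathbb E[G_n]<U\operatorname{rank}V=2n\mathbb E[G_n^{\rm ML}].$$

(Proof) The program in Eq.(4) separates over the sites. The mixed derivative of Eq.(2) in $b_m$ and any element of $a_m$ is always nonzero. The derivative in $b_m$ is nonzero exactly when $a_m\ne0$, and those in the elements of $a_m$ are nonzero exactly when $b_m\ne0$.

A site therefore costs $1$ if $b_m=0$, costs $U$ if $b_m\ne0$ and $a_m=0$, and costs $U+1$ if $b_ma_m\ne0$. The minimum over the zeros of $f$ is $M+Uk$. The bounds on $\chi$ follow from Theorem 3.

For strictness, fix a point $z$ of differentiability. Pass to a subsequence along which all $\mu_i$, $\sigma_i$ and $c_I$ converge. For one site $m$, denote its terms by $c_b$, $c_u$ and $c_{bu}$, where $u=1,\dots,U$ indexes the elements of $a_m$. By Eq.(12), its contribution to $\mathcal V_n$ is

$$1-\sigma_b^2+\textstyle\sum_uc_u=\sum_u(1-\sigma_u^2)+c_b .\tag{13}$$

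Let $X=n\|v_m\|^2\mu_b^2\|\mu_a\|^2$ be the scaled squared norm of its estimated field. Equation (12) also gives

$$X(1-c_u)=c_u(c_b+\|\mu_a\|^2),\qquad X(1-c_b)=c_b\big(\textstyle\sum_uc_u+\mu_b^2\big).\tag{14}$$

Since $c_{bu}=n\|v_m\|^2\sigma_b^2\sigma_u^2\le1$, either $\sigma_b\to0$ or all $\sigma_u\to0$. So the limit of Eq.(13) is at least one. By Eq.(14), it equals one only if $X\to0$.

If the limiting current $\mu_b\mu_a$ is nonzero, all variances of the site are $O(n^{-1})$. Then $c_{bu}\to0$, and Eq.(13) tends to $U+1$. There are at least $k$ such sites, because the limiting currents produce $\Theta^*$.

Suppose that $\chi(z)=0$. By Eq.(11), there are then exactly $k$ such sites, and $X\to0$ at all the others. Thus the columns of $s(z)$ lie in the span of $k$ lead field vectors.

In this model, $\mathcal T$ is the linear space of matrices whose columns lie in the range of $V$. By the proof of Theorem 3, equality of the two limiting errors forces both $\chi(z)=0$ and that $s(z)$ is the projection of $z$ onto $\mathcal T$. If $k<\operatorname{rank}V$, this confines $z$ to finitely many proper subspaces. (Q.E.D.)

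## 6 Discussion

### 6.1 Features

Theorem 3 explains the degree of shrinkage found in [10]. For one irrelevant site, $d=U+1$ and $2\bar\lambda=1$, so $d-2\bar\lambda=U$. The JS type rule obtained there takes every value of $\chi$ in $[0,U)$. Hence neither bound on $\chi$ in Eq.(10) can be improved in general. Corollary 2 shows that the advantage over ML at a fixed true current survives both nonorthogonality and ill-posedness.

Theorem 1 also measures the accuracy of the approximation. In Class A, the normalized Bayes free energy is $\lambda\log n-(\mathfrak m-1)\log\log n+O_p(1)$, where $\mathfrak m$ is the multiplicity [1]. The Kullback information from the VB posterior to the Bayes posterior is therefore

$$(\bar\lambda-\lambda)\log n+(\mathfrak m-1)\log\log n+O_p(1).$$

It is bounded in probability exactly when $\bar\lambda=\lambda$ and $\mathfrak m=1$.

The coefficient $\bar\lambda$ requires no resolution of singularities. Consider the network $\sum_{j=1}^Ha_j\tanh(b_j^tx)$ with $M$ inputs and $N$ outputs. Take a finite design spanning $\mathbb R^M$, and a box $W$ containing the origin. Let $H_0$ be the least number of nonzero units that realize the true outputs in $W$.

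In Eq.(4), a unit with $a_j\ne0$ and $b_j\ne0$ costs $M+N$. Every unit costs at least $\min(M,N)$, because all mixed derivatives in an element of $a_j$ and an element of $b_j$ are nonzero. This cost is attained at $a_j=0$, $b_j=0$. Hence

$$2\bar\lambda=H_0(M+N)+(H-H_0)\min(M,N).$$

### 6.2 Limitations

Theorem 3 compares the estimators at each fixed true parameter. It does not assert domination when the true parameter approaches a singularity as $n$ grows. Nor does it extend to all of Class A. For $f(w)=w^2$ on $[-1,1]$, we have $s(z)>0$ even when $z<0$, where the ML estimator is exact.

The limit $\Psi$ is shown to exist, but is not given in closed form. For likelihoods other than that of Section 3.1, we have proved only the order of the generalization error. All results concern global minimizers, which an iterative algorithm need not find.

## 7 Conclusions and Future Work

For the analytic and multilinear regression models of Section 4, we have determined the coefficient of the VB free energy and proved limit theorems for the free energy and the generalization error. In the multilinear class, we have shown that the shrinkage observed in explicitly solvable models is a general law. At a fixed true parameter, it makes the VB estimator asymptotically at least as accurate as the ML estimator.

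Blockwise factorization in nonlinear models, factorization involving latent variables, and the explicit evaluation of $\Psi$ remain for future work.

## A Facts from Real Analytic Geometry

We use the following facts; see [19, 20].

**(F1)** If a point lies in the closure of a bounded subanalytic set, there is a real analytic arc $\gamma(\tau)$ through that point at $\tau=0$ which lies in the set for small $\tau>0$. Every bounded set defined by a first-order formula in polynomials and functions analytic near compact boxes is subanalytic.

**(F2)** Call a function *definable* if its graph is given by a first-order formula in polynomials, functions analytic near compact boxes (restricted to those boxes), $\exp$ and $\log$. Infima over definable sets preserve definability. A definable function of one real variable is eventually monotone. This follows from the o-minimality of $\mathbb R_{\rm an,exp}$.

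**(F3)** A semialgebraic function of one variable grows at most polynomially at infinity.

## B Proof of Lemma 1

Write $g(t,x)$, where $x$ denotes the other variables and ranges over a box $W'$. Choose an open rectangle $\Omega\subset\mathbb C$ that contains $W_i$ and is symmetric about the real axis, such that $g$ is holomorphic near $\bar\Omega\times W'$. For $g(\cdot,x)\not\equiv0$, put

$$\rho(x)=\max_{t\in W_i}|g(t,x)|\Big/\max_{t\in\bar\Omega}|g(t,x)| .$$

We claim that $c=\inf\rho$ is positive. Otherwise, (F1) applied to the graph of $\rho$ gives an analytic arc with $\rho(x(\tau))\to0$. Expanding in $\tau$, we have

$$g(t,x(\tau))=\tau^j\big(g_0(t)+O(\tau)\big)$$

uniformly on $\bar\Omega$, where $g_0$ is holomorphic and not identically zero. By the identity theorem, $\rho(x(\tau))$ then has a positive limit, a contradiction.

After normalization, the nonzero slices thus belong to the family of holomorphic functions $u$ on $\Omega$ that are real on the real axis and satisfy $|u|\le1$ and $\max_{W_i}|u|\ge c$. This family is compact by Montel's theorem.

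For a member $u$, choose a smaller symmetric open rectangle $\Omega'\supset W_i$ whose boundary contains no zero of $u$. By Rouché's theorem, all sufficiently close members $\tilde u$ have the same number of zeros in $\Omega'$, and these zeros stay away from the boundary. Let $P$ be the real monic polynomial with these zeros, and put $e=\tilde u/P$.

Both $e$ and $1/e$ are holomorphic in $\Omega'$ and uniformly bounded on its boundary. The maximum principle bounds them inside, and Cauchy's estimate bounds $e'$ on $W_i$. A finite cover of the family makes the constants uniform. Finally, absorb the normalizing factor into $P$, and take $P=0$ and $e=1$ for a zero slice. (Q.E.D.)
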